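# Near-Optimal Sublinear Algorithms for Polylogarithmic Approximation of the Longest Common Subsequence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to a factor $d^{\epsilon}$, how many symbols of two strings of length $d$ must be read to estimate the length $L$ of their longest common subsequence within a polylogarithmic factor. For every fixed $\epsilon>0$, our algorithm makes $O(d^{1+\epsilon}/\sqrt L)$ expected queries on arbitrary strings. For $1\le L\le d/2$, every multiplicative approximation needs $\Omega(d/\sqrt L)$ queries. If one of the strings is non-repetitive, our running time obeys the same bound as the number of queries. For general strings it is $O(d^{1+\epsilon})$, and we show that time $d^{1-\Omega(1)}$ would refute the randomized Strong Exponential Time Hypothesis. As a consequence, the length $L$ of the longest increasing subsequence of $n$ polynomially bounded integers can be approximated within a polylogarithmic factor in expected time $O(n^{1+\epsilon}/L)$.

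## 1 Introduction

A longest common subsequence (LCS) of two strings $A$ and $B$ is a longest string that can be obtained from each of them by deleting symbols. Its length, $\mathrm{lcs}(A,B)$, is a standard measure of similarity for texts, genomes and rankings. Computing it exactly takes essentially quadratic time under the Strong Exponential Time Hypothesis (SETH) [ABW15, BK15]. We ask how much of the two strings has to be read in order to estimate it.

For the complementary quantity $R=d-\mathrm{lcs}(A,B)$, the answer is known when the strings are *non-repetitive*, meaning that no symbol occurs twice in the same string. Then $R$ is the Ulam distance up to a factor of two. Andoni and Nguyen [AN10] showed that approximating it within a constant factor takes time $\tilde\Theta(d/R+\sqrt d)$, and the factor was later improved to $1+\epsilon$ [NSS17]. However, an estimate of the distance says little about the similarity of strings that are far apart. It does not even separate $\mathrm{lcs}(A,B)=d^{0.9}$ from $\mathrm{lcs}(A,B)=0$.

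We give nearly matching bounds for the similarity itself, and our query bound holds for all strings. Let $A,B\in\Sigma^d$, let $L=\mathrm{lcs}(A,B)$, and let $M$ be the number of pairs $(x,y)$ with $A[x]=B[y]$. An *$\alpha$-approximation* is a number between $L/\alpha$ and $L$. In complexity bounds, $L=0$ is read as $L=1$.

**Theorem 1.1. (Upper bound)** *For every fixed $\epsilon\in(0,1)$ there is a randomized algorithm that, given any $A,B\in\Sigma^d$, outputs a $(\log d)^{O(1/\epsilon^8)}$-approximation of $L$ with probability at least $1-1/d$. In expectation, it makes $O(d^{1+\epsilon}/\sqrt L)$ queries and runs in time*
$$O\big(d^{\epsilon}\,(d/\sqrt L+M/L)\big).$$
*This time is $O(d^{1+\epsilon}/\sqrt L)$ if one of the strings is non-repetitive, and it is always $O(d^{1+\epsilon})$.*

**Theorem 1.2. (Lower bound)** *Let $1\le L\le d/2$. Suppose an algorithm approximates the LCS of non-repetitive strings, over an alphabet of size $2d$, within some finite factor with probability $2/3$. Then it makes $\Omega(d/\sqrt L)$ expected queries on some pair with $\mathrm{lcs}(A,B)=L$.*

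For strings with many repetitions, Theorem 1.1 spends much more time than it makes queries. Under SETH this is unavoidable.

**Theorem 1.3. (Time lower bound)** *Assume SETH for randomized algorithms, and fix $\gamma,\delta\in(0,1)$. No algorithm with expected time $O(d^{1-\delta})$ computes, with probability $2/3$, a $2^{(\log d)^{1-\gamma}}$-approximation of the LCS of general strings over an alphabet of size at most $d$. This holds even under the promise $L\ge d^{1-\delta}$.*

Thus, when $L=d^{1-o(1)}$, non-repetitive strings take time about $\sqrt d$ and general strings conditionally take time about $d$, although about $\sqrt d$ queries suffice for both. Andoni and Nguyen pointed out that no lower bound known at the time separated the two classes for edit distance. A separation in the asymmetric query model was then found in [AKO10]. Theorems 1.1 and 1.3 give a conditional, nearly quadratic separation in running time for LCS.

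We know of no earlier algorithm that achieves a $d^{o(1)}$-approximation with $d^{1-\Omega(1)}$ queries when $L$ is polynomially smaller than $d$, even for non-repetitive strings. The closest work concerns the longest increasing subsequence (LIS), which corresponds to one string being known in advance. Following [SS17, RSSS19, MS21], Andoni, Nosatzki, Sinha and Stein [ANSS22] obtained an $(n/L)^{o(1)}$-approximation in time $n^{1+o(1)}/L$ for $L=o(n)$. Nosatzki [Nos21] deduced a linear-time algorithm for LCS with factor $\exp(\log d/(\log\log d)^{\Omega(1)})$, and remarked that he could not substantially improve the factor even with time $d^{1.99}$. Mao and Rubinstein [MR26] achieve factor $1+\epsilon$ in time $d^2/2^{\log^{\Omega(1)}d}$.

Our method also applies to LIS. For $L\le n^{1-\Omega(1)}$ it reduces the factor of [ANSS22] to a polylogarithm, at the price of an overhead $n^\epsilon$ in place of $n^{o(1)}$.

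**Corollary 1.1.** *Fix $\epsilon>0$ and $c\ge1$. Given $n$ integers in $[0,n^c)$, the length $L$ of their longest increasing subsequence can be approximated within a factor $(\log n)^{O_{\epsilon,c}(1)}$, with probability $1-1/n$, in expected time $O(n^{1+\epsilon}/L)$.*

We do not obtain a constant approximation factor, and we do not reduce the overhead $d^\epsilon$ to a polylogarithm.

### 1.1 Overview of techniques

View the matches $A[x]=B[y]$ as points $(x,y)$ in a grid. A common subsequence is then a chain of points that increases in both coordinates.

**Lower bounds.** Suppose we sample $A$ at rate $p_A$ and $B$ at rate $p_B$. We expect to see $p_Ap_BL$ points of a hidden chain, so we need $p_Ap_B\gtrsim1/L$. A random shift, as in [BEK+03, AN10], makes this argument valid for adaptive algorithms. For Theorem 1.3 we let the shift encode an assignment to a formula, and we create the gap with the distributed PCP technique of [ARW17].

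**Upper bound.** We first handle the rates $p_A\approx1/L$ and $p_B=1$, allowing polynomial time. We then divide the rate between the two strings. Each position is written with a constant number of digits. About half of the digits are subsampled on the side of $A$, and about half on the side of $B$. The polynomial-time procedure is only applied to digits with a small range, which also gives the running time.

The one-sided problem is the harder part. There is a natural dynamic program of height $h$: the value of a box is the best average value of a chain of $D$ smaller boxes inside it, where $D$ is polylogarithmic. We would like to evaluate only a sample of the smaller boxes. But a chain that is optimized on the sample may be worthless outside it. So each box commits to a distribution over chains *before* the sample is drawn. Its estimate is then sound whichever distribution it chooses.

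To find good distributions, we repeat the computation for $K$ rounds. In each round, a box may consult the values of all smaller boxes from earlier rounds. A path of dependencies can leave the sample only by moving back a round, so this costs a factor of about $D^K$. We can therefore afford a number of rounds that is a small fraction of $\log_D N$, where $N$ is the side of the grid.

This is too few rounds for exact answers to climb the recursion one level at a time. Instead, all levels learn simultaneously, under logarithmic loss. The regret of a box is then essentially the description length of a correct smaller box, regardless of $K$. We show that these lengths add up to only $O(\log N)$ over all levels. Hence some round loses a total factor of $2^{O(\log N/K)}$, which is polylogarithmic.

Several ingredients come from earlier work. Sampling a tree of subproblems goes back to [AKO10]. The one-sided problem is essentially the Block-LIS problem of [ANSS22]. Rounds of entropy-regularized prediction on a tree, paid for by counting the steps that move back a round, appear in the recent approximation scheme for edit distance [OAI26]. A related way of limiting nested sampling is used in optimal stopping [CG18]. Our learning rule is a log-loss form of Component Hedge [KWK10]. The new parts are the multiplicative analysis with its bound on the total description length, and the division of the sample between the strings.

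## 2 Preliminaries and Notation

We write $[n]=\{0,\dots,n-1\}$, and $\log$ has base 2. We use a word RAM with $O(\log d)$-bit words, in which each symbol fits in a word. Once the accuracy parameters are fixed, all sizes are assumed to be sufficiently large. Smaller inputs are solved exactly.

The point $(x,y)$ lies in *row* $x$ and *column* $y$. A *chain* is a set of points that increases strictly in both coordinates, and $\mathrm{ch}(P)$ is the largest size of a chain in $P$. It can be computed in time $O(|P|\log|P|)$ [HS77].

For $P=\{(x,y):A[x]=B[y]\}$ we have $\mathrm{ch}(P)=L$ and $|P|=M$. If one string is non-repetitive, then $M\le d$. In general, as observed in [Nos21], if symbol $\sigma$ occurs $a_\sigma$ times in $A$ and $b_\sigma$ times in $B$, then
$$M=\sum_\sigma a_\sigma b_\sigma\le\sum_\sigma \min(a_\sigma,b_\sigma)(a_\sigma+b_\sigma)\le 2dL.\tag{1}$$

For functions on a finite set, $\langle\mu,f\rangle=\sum_c\mu(c)f(c)$. We use the following case of Bernstein's inequality (see [BLM13]).

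**Fact 2.1.** *Let $X$ be a sum of independent random variables with values in $[0,1/t]$, and suppose $\mathrm{Var}[X]\le1/t$. Then $\Pr[|X-\mathbb EX|>u]\le2e^{-tu^2/3}$ for $0<u\le1$.*

## 3 Estimating the Longest Common Subsequence

We derive Theorem 1.1 from the following lemma, which is proved in Section 4.

**Lemma 3.1. (ChainTest)** *Fix $\eta$ such that $1/\eta\ge8$ is an integer. Let $N$ be a sufficiently large power of two, and let $1\le\ell\le N$ be an integer. There is a randomized procedure that first chooses a set of rows $S\subseteq[N]$, without seeing its input $P\subseteq[N]^2$, and then examines only the points of $P$ in these rows. It has the following properties.*

1. *Every row belongs to $S$ with probability at most $N^{7\eta}/\ell$.*
2. *For every $P$, with probability at least $1-2^{-\log^2N}$, it accepts if $\mathrm{ch}(P)\ge\ell$ and rejects if $\mathrm{ch}(P)<\ell/\alpha_0$. Here $\alpha_0=(\log N)^{O(1/\eta^3)}$.*
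3. *It rejects whenever it sees no point.*
4. *It runs in time $N^{O(1)}$, with an exponent that does not depend on $\eta$.*

Round $d$ up to a power of two. The added positions contain no matches and are never queried. Let $1/\epsilon\ge8$ be an integer. We prove the bounds with $d^{O(\epsilon)}$ in place of $d^\epsilon$, and rescale $\epsilon$ at the end.

We build a tester for a threshold $\ell\le d$. If $\ell<d^\epsilon$, the tester reads everything and computes $\mathrm{ch}(P)$ exactly. Otherwise, set
$$N=2^{\lceil\epsilon\log d\rceil},\quad \eta=\epsilon^2,\quad r=\frac2{\epsilon^2},\quad r'=\frac1{\epsilon^2}-\frac1\epsilon,\quad \kappa=6(\log d+1)^2,\quad b=\Big\lfloor\frac{\ell^{1/r}}{4\kappa}\Big\rfloor .$$
Then $\ell^{1/r}/(8\kappa)\le b\le N$.

### 3.1 Decomposition into Nested Grids

A *profile* consists of two sequences of powers of two,
$$1=w_0\le\dots\le w_r=d\qquad\text{and}\qquad1=w'_0\le\dots\le w'_r=d.$$
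There are at most $(\log d+1)^{2r}$ profiles. The *cells of stage $i$* are the $w_i\times w'_i$ rectangles of the aligned partition of $[d]^2$. The single cell of stage $r$ is the *root*.

Each cell of stage $i\ge1$ is a $(w_i/w_{i-1})\times(w'_i/w'_{i-1})$ grid of *subcells* of stage $i-1$. We treat the subcells as points of this grid. A cell of stage 0 is *rich* if it is a point of $P$. A cell of a later stage is *rich* if it contains a chain of $b$ rich subcells.

**Lemma 3.2.** *If $\mathrm{ch}(P)\ge\ell$, then the root is rich for some profile.*

*Proof.* Consider a chain of $n\ge4b$ points. Form $\lfloor n/4b\rfloor$ disjoint groups of $4b$ consecutive points. Round the side lengths of each group's bounding box up to powers of two. At least a $(\log d+1)^{-2}$ fraction of the groups receive the same pair $(w,w')$. Keep every third one of these groups. At least $n/(4b\kappa)$ groups remain.

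Each remaining group meets at most four cells of the aligned $w\times w'$ partition. Choose one that contains at least $b$ of its points. Between two remaining groups lie two discarded groups with the same pair $(w,w')$, which together span more than $w$ rows and more than $w'$ columns. So the chosen cells form a chain.

Start with a chain of $\ell$ points of $P$ and apply this step $r-1$ times, each time treating the chosen cells as the new points. Since $4b\kappa\le\ell^{1/r}$, the chain always has at least $\ell^{1/r}\ge4b$ elements. The cell sizes define a profile in which all chosen cells are rich. Hence so is the root. ∎

### 3.2 The Tester

Given a profile, the *$i$-th digit* of a row $x$ is $\lfloor x/w_{i-1}\rfloor \bmod (w_i/w_{i-1})$. Digits of columns are defined in the same way from $w'$. Call stage $i$ *small* if both $w_i/w_{i-1}$ and $w'_i/w'_{i-1}$ are at most $N$. Each sequence of ratios has product $d$, so at least $r-2/\epsilon=2r'$ stages are small.

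> **Procedure LCSTest$(A,B,\ell)$.** Do the following for every profile. Accept if the root is marked for at least one of them.
>
> 1. Call $r'$ small stages *row stages* and another $r'$ small stages *column stages*. The remaining stages are *exact*.
> 2. Independently for each row or column stage $i$, draw the coins of ChainTest with threshold $b$. Let $S_i$ be the resulting set. All cells of the stage use these same coins.
> 3. Query $A[x]$ for all $x$ whose $i$-th digit is in $S_i$ for every row stage $i$. Query $B[y]$ for all $y$ whose $i$-th digit is in $S_i$ for every column stage $i$.
> 4. Mark the matches between queried positions.
> 5. For $i=1,\dots,r$, consider each cell of stage $i$ that has a marked subcell.
>    - In a row stage, mark it if ChainTest accepts its set of marked subcells.
>    - In a column stage, do the same with the two coordinates exchanged.
>    - In an exact stage, mark it if it has a chain of $b$ marked subcells.

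*Figure 1: The tester for a threshold $\ell\ge d^\epsilon$. Its queries are non-adaptive.*

**Lemma 3.3. (LCSTest)** *Let $\alpha=(8\kappa\alpha_0)^r=(\log d)^{O(1/\epsilon^8)}$. With probability $1-d^{-\omega(1)}$, the tester accepts if $L\ge\ell$ and rejects if $L<\ell/\alpha$. In expectation, it makes $d^{1+O(\epsilon)}/\sqrt\ell$ queries and takes time $d^{O(\epsilon)}(d/\sqrt\ell+M/\ell)$.*

*Proof.* The case $\ell<d^\epsilon$ is immediate. Otherwise fix a profile, and consider an *ideal run* in which step 4 marks all of $P$.

Call a cell of stage $i$ *visible* if its digits satisfy the conditions of step 3 at all stages above $i$. The visible points of $P$ are exactly those marked in the real run. The decision at a visible cell depends only on its visible subcells. By induction, visible cells get the same marks in both runs. The root is visible, so it suffices to analyze the ideal run.

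In the ideal run, the marks of stage $i-1$ are independent of the coins of stage $i$. A union bound over all cells and profiles shows that, with probability $1-d^{-\omega(1)}$, every call to ChainTest is correct. In that case every rich cell is marked, and Lemma 3.2 gives acceptance when $L\ge\ell$. Also, by induction, every marked cell of stage $i$ contains a chain of at least $(b/\alpha_0)^i$ points of $P$. So acceptance implies $L\ge(b/\alpha_0)^r\ge\ell/\alpha$.

We turn to the cost. We have $\eta r'\le1$ and $r'/r=(1-\epsilon)/2$. For one profile, a given position is therefore queried with probability at most
$$\Big(\frac{N^{7\eta}}b\Big)^{r'}\le \frac{N^7(8\kappa)^r\,d^{\epsilon/2}}{\sqrt\ell}\le\frac{d^{8\epsilon}}{\sqrt\ell}.\tag{2}$$
The two strings use independent coins, so a given match is marked with probability at most $d^{16\epsilon}/\ell$.

The queried positions form products of digit sets and can be listed directly. The matches among them are listed by sorting the queried symbols. If there are $X$ such matches, then each stage has at most $X$ marked cells, and step 5 takes time $X\cdot N^{O(1)}$. Summing over the polylogarithmically many profiles gives the stated bounds. ∎

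*Proof of Theorem 1.1.* Run the tester, with fresh coins, for $\ell=d,d/2,\dots,1$. At the first acceptance, output $\ell/\alpha$. If there is none, output 0.

With probability $1-d^{-\omega(1)}$ all tests are correct. Then the output is 0 if $L=0$. If $L\ge1$, the algorithm stops at some $\ell>L/2$ and the output is a $2\alpha$-approximation. The expected costs of the tests with $\ell>L/2$ are bounded by geometric series. The other tests have polynomial cost and are reached with probability $d^{-\omega(1)}$. The last sentence of the theorem follows from the bounds on $M$ in Section 2. ∎

*Proof of Corollary 1.1.* For the input $a_0,\dots,a_{n-1}$, take $P=\{(x,a_x)\}$, and let $d$ be $n^c$ rounded up to a power of two. Make all $2r'$ sampled stages row stages. The correctness proof is unchanged. By (2), each entry is queried with probability at most $d^{16\epsilon}/\ell$ per profile. We list the sampled rows in increasing order and stop at $n$. Each row contains one point, so a test takes expected time $d^{O(\epsilon)}(1+n/\ell)$. Search over $\ell$ as above and rescale $\epsilon$. ∎

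## 4 Tester for Chains from a Sample of Rows

We now prove Lemma 3.1. Set
$$\lambda=\log N,\qquad D=\lambda^{3/\eta},\qquad p=\frac{\lambda^{12}}D,\qquad K=\Big\lceil\frac{\eta\lambda}{\log D}\Big\rceil,\qquad\theta=2^{-\lceil34\lambda/K\rceil}.$$
If $\ell<4D^2$, then $\ell\le N^{7\eta}$, so we may take $S=[N]$ and answer exactly. Otherwise let $h\ge1$ be the largest integer with $4D^{h+1}\le\ell$. We will use
$$D^\eta=\lambda^3,\qquad \ell/(4D^2)<D^h\le N,\qquad h\le\lambda/\log D,\qquad K\le\lambda.$$

**Boxes.** A *box* is a product $[a,a')\times[e,e')$ of two nonempty intervals in $[N]$. A *$D$-chain* in a box $s$ is a sequence of $D$ boxes contained in $s$, each entirely before the next in both coordinates. Let $\mathcal M(s)$ be the convex hull of the uniform distributions on the $D$-chains in $s$. Its elements are probability distributions on the sub-boxes of $s$.

**A prior on sub-boxes.** Let $I=[a_0,a_1)$ be an interval. For an integer $a$ with $a_0\le a\le a_1$, let $z_I(a)$ be the largest power of two that divides $a$ and is at most $|I|$. Give $a$ the weight $z_I(a)/(4\lambda|I|)$.

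A power of two $z\le|I|$ has at most $2|I|/z$ multiples in this range, and there are at most $\lambda+1$ such powers. So the weights sum to at most 1. For a sub-box $c$ of $s$, let $\pi_s(c)$ be the product of the weights of its four endpoints, each taken relative to the corresponding side of $s$. Then $\sum_c\pi_s(c)\le1$.

**Sampling.** The *core* of a box is the leftmost longest dyadic interval contained in its interval of rows. For each level $1\le j\le h$, each round $1\le k\le K$ and each dyadic interval, toss an independent coin that succeeds with probability $p$. A box is *$(j,k)$-active* if the corresponding coin of its core succeeds. When $(j,k)$ is understood, we put $\hat\mu(c)=\mu(c)/p$ for active $c$, and $\hat\mu(c)=0$ for all other $c$.

The procedure is given in Figure 2. The value $f_{j,k}(s)$ is meant to be a lower estimate of $(\mathrm{ch}(P\cap s)/D^j)^\eta$. The deterministic subroutine Mix is defined in Section 4.2.

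> **Procedure ChainTest$(P,\ell)$.**
>
> 1. For all boxes $s$ and rounds $k$, set $f_{0,k}(s)=1$ if $s$ contains a point of $P$, and $f_{0,k}(s)=1/N$ otherwise.
> 2. For $j=1,\dots,h$, for every box $s$, and for $k=1,\dots,K$, set $f_{j,k}(s)=1/N$ if $\mathcal M(s)$ is empty. Otherwise do the following, with $c$ ranging over the sub-boxes of $s$.
>    - Let $\mu_k=\mathrm{Mix}(s,\ \pi_s\, g_1\cdots g_{k-1})$, an element of $\mathcal M(s)$.
>    - Let $m$ be the largest value $f_{j-1,k}(c)$ of a $(j,k)$-active $c$, or 0 if there is none.
>    - Set $f_{j,k}(s)=\min\big\{1,\ \max\{1/N,\ m/\lambda^3,\ \langle\hat\mu_k,f_{j-1,k}\rangle\}\big\}$.
>    - Set $g_k(c)=\min\{f_{j-1,k}(c),\ \lambda^3f_{j,k}(s)\}$ for all $c$.
> 3. Accept if $f_{h,k}([N]^2)\ge\theta$ for some $k$.

*Figure 2: The chain tester. The variables $\mu_k$ and $g_k$ are local to the pair $(j,s)$.*

We analyze the procedure as if it were run on all of $P$. The next lemma shows that removing the rows outside $S$ does not change its answer.

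### 4.1 The Rows That Are Read

A row is *exposed at level $j$* if it meets a $(j,k)$-active box for some $k$. Let $S$ consist of the rows that are unexposed at fewer than $K$ of the levels $1,\dots,h$. This set depends only on the coins.

**Lemma 4.1.** *For fixed coins, the answer of ChainTest depends only on the rows in $S$. Each row is in $S$ with probability at most $N^{7\eta}/\ell$.*

*Proof.* We show by induction that $f_{j,k}(s)$ depends only on those rows of $s$ that are unexposed at fewer than $k$ of the levels $1,\dots,j$. This is trivial for $j=0$. For $j\ge1$, the value is computed from three kinds of values.

- The values $f_{j-1,k}(c)$ for active $c\subseteq s$. The rows of such a box are exposed at level $j$.
- The values $f_{j-1,k'}(c)$ for $c\subseteq s$ and $k'<k$. The smaller round leaves room for one more unexposed level.
- The values $f_{j,k'}(s)$ for $k'<k$.

Each kind satisfies the claim, which proves the first assertion.

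The row interval of a box is less than four times as long as its core. So the boxes that meet a given row have at most 8 different cores of each length. The row is therefore exposed at a given level with probability at most $8(\lambda+1)Kp\le16\lambda^{14}/D<1$, independently across levels. A union bound over the set of exposed levels shows that it lies in $S$ with probability at most
$$2^h\Big(\frac{16\lambda^{14}}D\Big)^{h-K}\le\lambda^{15h}\cdot D^K\cdot D^{-h}\le N^{5\eta}\cdot DN^\eta\cdot\frac{4D^2}\ell\le\frac{N^{7\eta}}\ell.\qquad∎$$

### 4.2 Choosing the Distributions

**Lemma 4.2. (Mix)** *There is a deterministic procedure Mix, running in time $N^{O(1)}$, with the following guarantee. Let $g_1,\dots,g_K$ be any functions from the sub-boxes of $s$ to $[1/N,1]$, and let $\mu_k=\mathrm{Mix}(s,\pi_sg_1\cdots g_{k-1})\in\mathcal M(s)$. Then for every $\nu\in\mathcal M(s)$,*
$$\sum_{k=1}^K\ln\langle\mu_k,g_k\rangle\ \ge\ \sum_{k=1}^K\langle\nu,\ln g_k\rangle-\langle\nu,\ln(1/\pi_s)\rangle-\frac K\lambda.$$

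*Proof.* For a positive weight function $W$, define
$$F_W(\mu)=\sum_c\mu(c)\ln\frac{W(c)}{\mu(c)},\qquad\Phi(W)=\max_{\mu\in\mathcal M(s)}F_W(\mu).$$
The procedure $\mathrm{Mix}(s,W)$ returns some $\mu\in\mathcal M(s)$ with $F_W(\mu)\ge\Phi(W)-N^{-6}$.

Such a $\mu$ can be found by linear programming. The $D$-chains are the paths in a graph with $D\le N$ layers of at most $N^4$ boxes each. So $\mathcal M(s)$ is a linear image of a unit-flow polytope. Replace $-u\ln u$ by its piecewise linear interpolation at the multiples of $N^{-11}$, which is concave and has error at most $N^{-11}$. Round each $\ln W(c)$ to within $N^{-7}$. These changes alter the objective by at most $2N^{-7}$, and they give a linear program of size $N^{O(1)}$.

Let $\mu^*$ be the exact maximizer of $F_W$. Since $-u\ln u$ has infinite slope at zero, the support of $\mu^*$ contains that of every $\sigma\in\mathcal M(s)$. The derivative of $F_W$ at $\mu^*$ in the direction of $\sigma$ is nonpositive. This says that
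$$\langle\sigma,\ln(W/\mu^*)\rangle\le\Phi(W),\tag{3}$$
which is the Pythagorean inequality of [Csi75]. By (3) and Jensen's inequality, every positive function $g$ satisfies
$$F_{Wg}(\sigma)=\langle\sigma,\ln(W/\mu^*)\rangle+\langle\sigma,\ln(\mu^*g/\sigma)\rangle\le\Phi(W)+\ln\langle\mu^*,g\rangle.$$

Taking $\sigma=\mu$ in (3) shows that the relative entropy of $\mu$ with respect to $\mu^*$ is at most $N^{-6}$. By Pinsker's inequality, $\|\mu-\mu^*\|_1\le2N^{-3}$. If $g$ has values in $[1/N,1]$, it follows that $\langle\mu^*,g\rangle\le(1+2N^{-2})\langle\mu,g\rangle$. Hence
$$\Phi(Wg)\le\Phi(W)+\ln\langle\mu,g\rangle+1/\lambda.$$

Sum this inequality over the $K$ rounds. At the start, $\Phi(\pi_s)\le\ln\sum_c\pi_s(c)\le0$. At the end, since entropy is nonnegative,
$$\Phi(\pi_sg_1\cdots g_K)\ge\langle\nu,\ln\pi_s\rangle+\sum_k\langle\nu,\ln g_k\rangle.\qquad∎$$

### 4.3 A Tree with a Short Description

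A *witness tree* is a complete $D$-ary tree of boxes of height $h$ with three properties: the root is $[N]^2$, the children of each internal node form a $D$-chain in it, and every leaf contains a point of $P$.

For an internal node $s$, let $\nu_s$ be the uniform distribution on its children, and let $\mathrm{cost}(s)=\langle\nu_s,\ln(1/\pi_s)\rangle$. The *cost of the tree* is the sum, over $j=1,\dots,h$, of the average cost of the nodes of height $j$. An arbitrary witness tree may cost $\Theta(\lambda)$ at every height. We need one that costs $O(\lambda)$ in total.

**Lemma 4.3.** *If $\mathrm{ch}(P)\ge\ell$, then there is a witness tree of cost at most $20\lambda$.*

*Proof.* Let $(x_i,y_i)$, $i\in[\ell]$, be a chain in $P$. Extend it to all $i\ge0$ by $x_{i+\ell}=x_i+N$ and $y_{i+\ell}=y_i+N$. An index range $[u,u+t]$ has *length* $t$ and *span* $x_{u+t}-x_u$. We describe the construction for rows. Columns are treated identically, using $y$.

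We first lay out a tree of index ranges. A node of height 0 has length $n_0=D$. A node of height $j\ge1$ consists of $D+1$ *separators* of length $D^{j-1}$, alternating with $D$ nodes of height $j-1$. Consecutive ranges share an endpoint. Thus
$$n_j=Dn_{j-1}+(D+1)D^{j-1},\qquad\text{so}\qquad n_j\le(1+2j/D)D^{j+1}\le2D^{j+1}.$$
The root starts at an offset $o\in[\ell]$. Call $o$ *valid* if $o+n_h<\ell$. Since $n_h\le\ell/2$, at least half of the offsets are valid.

Fix a valid offset. In a separator $[u,u+t]$ of span $w$, choose a *cut* in $(x_u,x_{u+t}]$ that is divisible by a power of two in $(w/2,w]$. Give the root the row interval $[N]$. Give every other node the row interval $[a,a')$, where $a$ and $a'$ are the cuts of its two adjacent separators. The resulting box contains all chain points in the node's index range. It follows that the boxes form a witness tree.

We now bound its cost. Let $U(s)=N$ if $s$ is the root. For any other node $s$ of height $j$, let $U(s)$ be the span of the range of length $D^{j+2}$ that starts where the separator preceding $s$ starts. This range covers $s$ and both adjacent separators. So the box of $s$ has at most $U(s)$ rows. If an endpoint of a child of $s$ was cut from a separator of span $w$, then its contribution to $\ln(1/\pi_s)$ is at most
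$$\ln(8\lambda)+\ln\big(U(s)/w\big).\tag{4}$$

The second term of (4) is defined and nonnegative for every offset, valid or not. Choose $o\in[\ell]$ uniformly. By periodicity, a range of length $D^e$ at a fixed place in the layout has expected log-span
$$\psi_e=\mathbb E_o\ln(x_{o+D^e}-x_o).$$
For $e\le h+1$ we have $0\le\psi_e\le\ln N$. For $e=h+2$, put $\psi_{h+2}=\ln N$ instead, to account for the root. At height $j$, the second term of (4) has expectation $\psi_{j+2}-\psi_{j-1}$. These expectations telescope:
$$\sum_{j=1}^h(\psi_{j+2}-\psi_{j-1})\le3\ln N.$$

A box has four endpoints, so the second terms contribute at most $12\ln N$ in expectation. For some valid offset they therefore contribute at most $24\ln N<17\lambda$. The first terms contribute $4h\ln(8\lambda)\le\lambda$. ∎

### 4.4 Proof of Lemma 3.1

Fix $P$. If $\mathrm{ch}(P)\ge\ell$, also fix a witness tree from Lemma 4.3.

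**Claim 4.1.** *With probability at least $1-2^{-\lambda^2-1}$, the following holds for every iteration $(j,s,k)$ of step 2 with $\mathcal M(s)\ne\emptyset$, and for every set of the form $T=\{c\subseteq s:f_{j-1,k}(c)>v\}$. We have $|\hat\mu_k(T)-\mu_k(T)|\le\lambda^{-4}$. If $s$ is a node of height $j$ in the witness tree, we also have $|\hat\nu_s(T)-\nu_s(T)|\le\lambda^{-4}$.*

*Proof.* Condition on all coins except those with index $(j,k)$. This fixes $\mu_k$ and $f_{j-1,k}$, and it leaves at most $N^4+1$ possible sets $T$.

Let $\mu$ be $\mu_k$ or $\nu_s$. For a dyadic interval $Q$, let $m_Q$ be the $\mu$-mass of the boxes in $T$ with core $Q$. The boxes of a $D$-chain have distinct cores, so $m_Q\le1/D$. Thus $\hat\mu(T)$ is a sum of independent terms, one for each $Q$, with values in $[0,1/(pD)]=[0,\lambda^{-12}]$. Its mean is $\mu(T)$, and its variance is at most $\sum_Qm_Q^2/p\le\lambda^{-12}$.

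By Fact 2.1, each inequality fails with probability at most $2e^{-\lambda^4/3}$. There are $N^{O(1)}$ inequalities, so a union bound completes the proof. ∎

Assume from now on that the event of Claim 4.1 holds. Consider an iteration $(j,s,k)$ with $\mathcal M(s)\neq\emptyset$, and put $\tau=\lambda^3f_{j,k}(s)$. Since $\tau\ge m$, the functions $g_k$ and $f_{j-1,k}$ agree on the active boxes. Integrating the claim over $v\in[0,\tau]$ gives
$$\big|\langle\hat\mu_k,f_{j-1,k}\rangle-\langle\mu_k,g_k\rangle\big|\le\tau\lambda^{-4}=f_{j,k}(s)/\lambda.\tag{5}$$

**Soundness.** We prove by induction on $j$ that
$$f_{j,k}(s)\le(1-1/\lambda)^{-j}\,V_j(s),\qquad\text{where}\quad V_j(s)=\Big(\frac{\mathrm{ch}(P\cap s)}{D^j}\Big)^{\eta}+\frac1N.\tag{6}$$
This is clear for $j=0$, and whenever $f_{j,k}(s)=1/N$. If $f_{j,k}(s)\le m/\lambda^3$, it follows from $V_{j-1}(c)/D^\eta\le V_j(s)$ for $c\subseteq s$.

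In the remaining case, $f_{j,k}(s)\le\langle\hat\mu_k,f_{j-1,k}\rangle$. Then (5) gives
$$(1-1/\lambda)f_{j,k}(s)\le\langle\mu_k,f_{j-1,k}\rangle.$$
Every $D$-chain $c_1,\dots,c_D$ in $s$ satisfies $\sum_i\mathrm{ch}(P\cap c_i)\le\mathrm{ch}(P\cap s)$. Since $u\mapsto u^\eta$ is concave, this implies $\langle\mu_k,V_{j-1}\rangle\le V_j(s)$. Together with the induction hypothesis, this proves (6).

Now $(1-1/\lambda)^{-h}\le2$. Also $\lambda/K\le3\eta^{-2}\log\lambda$, so $\theta=\lambda^{-O(1/\eta^2)}\ge4/N$. If the procedure accepts, (6) therefore yields
$$\mathrm{ch}(P)\ge D^h(\theta/4)^{1/\eta}\ge\ell/\alpha_0,\qquad\text{where}\quad\alpha_0=4D^2(4/\theta)^{1/\eta}=\lambda^{O(1/\eta^3)}.$$

**Completeness.** Suppose $\mathrm{ch}(P)\ge\ell$, and let $s$ be a node of height $j\ge1$ in the witness tree. First,
$$\ln f_{j,k}(s)\ge\ln\langle\mu_k,g_k\rangle-1/\lambda.\tag{7}$$
This is trivial if $f_{j,k}(s)=1$. Otherwise $f_{j,k}(s)\ge\langle\hat\mu_k,f_{j-1,k}\rangle$, and (7) follows from (5).

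Second, $g_k$ differs from $f_{j-1,k}$ only on the set $T=\{c\subseteq s:f_{j-1,k}(c)>\tau\}$. This set contains no active box, so Claim 4.1 gives $\nu_s(T)\le\lambda^{-4}$. Both functions take values in $[1/N,1]$, and therefore
$$\langle\nu_s,\ln g_k\rangle\ge\langle\nu_s,\ln f_{j-1,k}\rangle-1/\lambda.\tag{8}$$

Write $G_j(s)=\sum_{k=1}^K\ln f_{j,k}(s)$. Combining (7), Lemma 4.2 and (8) gives
$$G_j(s)\ge\langle\nu_s,G_{j-1}\rangle-\mathrm{cost}(s)-3K/\lambda.$$
At the leaves of the witness tree, $G_0=0$. Averaging over the nodes of each height and summing over the heights, we obtain
$$G_h([N]^2)\ge-20\lambda-3hK/\lambda\ge-23\lambda.$$
So some round has $f_{h,k}([N]^2)\ge e^{-23\lambda/K}\ge\theta$, and the procedure accepts.

**The remaining properties.** By Lemma 4.1, we may run the procedure on the points in the rows of $S$ alone, and property 1 holds. To ensure property 3, we reject outright when there are no such points. This changes an answer only for coins on which the empty set would be accepted. By soundness, those coins have probability at most $2^{-\lambda^2-1}$. So property 2 holds.

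Finally, the procedure solves $N^{O(1)}$ linear programs of size $N^{O(1)}$. The table entries are rationals with a common denominator, formed from $N\lambda^{3h}$ and the denominators of the solutions of these programs. They therefore have polynomial bit length, and property 4 follows. ∎

## 5 Lower Bounds: Proofs of Theorems 1.2 and 1.3

### 5.1 Queries

Let $w=\lfloor d/2L\rfloor\ge d/4L$. We use two distributions on pairs of non-repetitive strings.

- In the first, the $2d$ positions receive distinct, uniformly random symbols. The LCS is 0.
- In the second, choose $t\in[L]$ and $u,v\in[w]$ uniformly. For each $i\in[L]$, pair position $iw+u$ of $A$ with position $(i+t)w+v$ of $B$. The pairs and the unpaired positions receive distinct, uniformly random symbols. The LCS is $L$.

Suppose an approximation algorithm makes at most $q$ expected queries on every input with LCS equal to $L$. Say that it *accepts* if it outputs a positive number within $12q$ queries. It accepts the first distribution with probability at most $1/3$. By Markov's inequality, it accepts the second with probability at least $2/3-1/12$.

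Fix $t,u,v$. Until both positions of some pair have been queried, each new answer is uniform among the symbols not yet seen, under either distribution. So the two acceptance probabilities differ by at most the probability that the run on the first distribution queries both positions of a pair.

That run is independent of $t,u,v$. Its first $12q$ queries contain at most $(6q)^2$ combinations of a position of $A$ and a position of $B$. Each combination is a pair for at most one value of $(t,u,v)$. Therefore
$$\frac14\le\frac{36q^2}{Lw^2}\le\frac{576\,q^2L}{d^2},$$
and $q\ge d/(48\sqrt L)$. This proves Theorem 1.2. ∎

### 5.2 Time for General Strings

By the sparsification lemma [IPZ01], SETH implies the following. For every $\delta'>0$ there are $k$ and $C$ such that satisfiability of $k$-CNF formulas with $n$ variables and $Cn$ clauses has no randomized algorithm with time $O(2^{(1-\delta')n})$.

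Let $\varphi$ be such a formula, and let $R=\lceil n^{1-\gamma/2}\rceil$. Call a pair of integers $(x,y)$ *good* if the $n$ bits of $(y-x)\bmod2^n$ satisfy $\varphi$. We need a protocol for this property, with Alice holding $x$ and Bob holding $y$. Both see a proof $\xi$ and a uniformly random $\rho\in\Omega$. Bob sends one message, and Alice accepts or rejects.

**Lemma 5.1.** *There is such a protocol in which the proof, the randomness and the message have $o(n)$ bits, and both players run in polynomial time. If $(x,y)$ is good, some proof is accepted for every $\rho$. Otherwise, every proof is accepted with probability at most $2^{-R}$.*

*Proof.* Divide the low $n$ bits into digits of $\lceil\log\log n\rceil$ bits. The first part of the proof lists the borrows between consecutive digits in the subtraction $y-x$. Given this list, the consistency of each borrow and the truth of each clause is a condition on at most $k$ digits of $x$ and the same digits of $y$. The pair is good exactly when some list satisfies all these $O(n)$ conditions.

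Create one coordinate for each condition and each possible value of the digits of $x$ that it involves. Alice's bit at this coordinate is 1 if $x$ has that value. Bob's bit is 1 if that value, together with $y$, violates the condition. All conditions hold exactly when the two bit vectors are disjoint. The vectors have length $n(\log n)^{O(1)}$.

We check disjointness with the protocol of [AW09]. Put $E=\lceil n/\log^2n\rceil$, and take a prime $q\in(4n,8n]$. Split each vector into $(\log n)^{O(1)}$ pieces of length $E$, padding with zeros. Interpolate the $i$-th pieces on $[E]$ by polynomials $a_i$ and $b_i$ over $\mathbb F_q$ of degree less than $E$. There are fewer than $q$ pieces, so the vectors are disjoint exactly when $\Gamma=\sum_ia_ib_i$ vanishes on $[E]$.

The second part of the proof is a polynomial $\Gamma'$ of degree less than $2E$. The randomness consists of $R$ elements of $\mathbb F_q$, and Bob sends the values of all $b_i$ at these elements. Alice accepts if $\Gamma'$ vanishes on $[E]$ and agrees with $\Gamma$ at all $R$ elements.

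For a good pair, the true borrows together with $\Gamma'=\Gamma$ are always accepted. For any other pair, a polynomial $\Gamma'$ that vanishes on $[E]$ differs from $\Gamma$. It is then accepted with probability at most $(2E/q)^R\le2^{-R}$. All lengths are $o(n)$. ∎

*Proof of Theorem 1.3.* The symbols are the triples $(\xi,\rho,\omega)$, where $\omega$ is a possible message, together with three extra symbols $\bot_A$, $\bot_B$ and $\star$. There are $2^{o(n)}$ symbols.

Following [ARW17], we define blocks that list the proofs in opposite orders.

- The block $A_x$ lists all triples by increasing $\xi$. A triple is replaced by $\bot_A$ unless Alice, holding $x$, accepts it.
- The block $B_y$ lists all triples by decreasing $\xi$. A triple is replaced by $\bot_B$ unless $\omega$ is Bob's message on $(y,\xi,\rho)$.

Triples with the same $\xi$ appear in the same order in both blocks. A common subsequence of two blocks can use only one proof, so
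$$\mathrm{lcs}(A_x,B_y)=\max_\xi\,\big|\{\rho:\text{the protocol accepts}\}\big|.$$

Let $A$ be the concatenation of the blocks $A_x$ for $x\in[2^n]$, and let $B$ be the concatenation of the blocks $B_y$ for $y\in[2^{n+1}]$. Pad $A$ with $\bot_A$ to the length of $B$, and append $2^n$ copies of $\star$ to both strings. Their common length is $d=2^{n+o(n)}$, and $L\ge2^n\ge d^{1-\delta}$. Any one symbol can be computed in time polynomial in $n$.

If $t\in[2^n]$ encodes a satisfying assignment, then aligning each $A_x$ with $B_{x+t}$ gives $L\ge2^n|\Omega|$. Suppose instead that $\varphi$ is unsatisfiable. Both block indices are nondecreasing along a common subsequence, so it uses at most $3\cdot2^n$ pairs of blocks. Since $|\Omega|\ge2^R$,
$$L\le3\cdot2^n|\Omega|\,2^{-R}+2^n\le2^n|\Omega|\cdot2^{2-R}.$$

The gap $2^{R-2}$ exceeds $2^{(\log d)^{1-\gamma}}$ for large $n$. An algorithm as in the theorem, simulated with symbols computed on demand, would thus decide satisfiability in time $2^{(1-\delta)n+o(n)}$ for all $k$ and $C$. This contradicts SETH. ∎
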